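\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rs}{\rho_{\mathrm{SRG}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[1]{\langle #1\rangle}

\title{Contraction Factors of Frugal Splittings via Scaled Relative Graphs:\\ Any Number of Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tight contraction factor of Davis--Yin splitting (DYS) is the maximum modulus of a complex polynomial over the scaled relative graphs (SRG) of three operator classes. Every splitting has such a polynomial, in general matrix-valued. We prove that for every nonexpansive frugal resolvent splitting, its maximum norm $\rs$ and the tight contraction factor $\rho$ satisfy $1-\rho^2\le 1-\rs^2\le 625\,(1-\rho^2)$, whatever the number of operators, the lifting, and the condition numbers. Forward steps are allowed, at a cost that depends only on their distance from the stepsize limit and is of optimal order. For the sequential and the parallel DYS with any number of operators we prove $\rho=\rs$. In general, equality first fails at five operators.
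\end{abstract}

\section{Introduction}

Let $\cH$ be a real Hilbert space. We study splitting methods for
\begin{equation}\label{eq:problem}
\underset{x\in\cH}{\text{minimize}}\quad f_1(x)+\dots+f_n(x)
\end{equation}
with convex, closed, and proper $f_i$, and for the monotone inclusion $0\in A_1x+\dots+A_nx$. For $n=3$, the standard method is Davis--Yin splitting (DYS) \cite{DY},
\[
T=I-\lambda J_{\alpha B}+\lambda J_{\alpha A}(2J_{\alpha B}-I-\alpha CJ_{\alpha B}),
\qquad J_{\alpha A}=(I+\alpha A)^{-1}.
\]
Lee, Yi, and Ryu \cite{LYR} proved that its worst-case Lipschitz constant is found by replacing $J_{\alpha A}$, $J_{\alpha B}$, and $C$ with complex numbers from their scaled relative graphs (SRG) and maximizing the modulus of the result. Yi and Ryu \cite{YR} derived linear rates for convex optimization from this reduction.

The same substitution makes sense in any splitting method. However, it treats nonlinear operators as commuting numbers, so a priori it gives only a lower bound on the Lipschitz constant, and no convergence guarantee.

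We show that it does give a guarantee, of the correct order, for every nonexpansive frugal splitting whose forward steps stay away from their stepsize limit. The iteration complexity it predicts is correct up to a factor independent of the method, of $n$, and of the condition numbers (Theorem~\ref{thm:main}). We also show that the substitution is exact for two standard $n$-operator versions of DYS (Theorem~\ref{thm:exact}), and that some loss is unavoidable in general (Theorem~\ref{thm:limits}).

\subsection{Prior works}

Ryu, Hannah, and Yin \cite{RHY} introduced the SRG and gave rules for sums and compositions under geometric conditions on the operands. These rules do not cover DYS, which reuses the output of a resolvent. The argument of \cite{LYR} overcomes this by exploiting the particular form of DYS. We are not aware of a corresponding theorem for general splittings.

A splitting is frugal if it evaluates each operator once per iteration, a notion due to Ryu \cite{Ryu}. Examples with many operators include generalized forward-backward splitting \cite{RFP}, the method of Malitsky and Tam \cite{MT}, sequential DYS \cite{BCLN}, and graph Douglas--Rachford splitting \cite{BCN}. Morin, Banert, and Giselsson \cite{MBG} parameterized frugal splittings. {\AA}kerman, Chenchene, Giselsson, and Naldi \cite{ACGN} characterized the averaged ones with minimal lifting, and the normal form in our Lemma~\ref{lem:normal} is in the spirit of their work.

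For a given method and given parameters, the tight contraction factor is the value of a semidefinite program of Ryu, Taylor, Bergeling, and Giselsson \cite{RTBG}. We use their formulation in terms of Gram matrices. Recent work includes numerical analysis and synthesis of general composite algorithms \cite{MSJI} and tight closed-form factors for a two-operator method \cite{BRT}.

In robust control, the analogous question compares the complex structured singular value \cite{Doyle} with its convex upper bound. Troeng \cite{Troeng} proved that they agree for real matrices with at most five blocks, while Treil \cite{Treil} proved that their ratio is unbounded in general. Our proof passes from vectors to complex numbers by a Gaussian projection, an idea we take from proofs of Grothendieck's inequality \cite{Haagerup,BOV}.

\subsection{Preliminaries}

\paragraph{Operator classes}
Fix $0\le\mu_i<L_i\le\infty$ for $i=1,\dots,n$, and write
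\[
\ell_i=L_i-\mu_i,\qquad \mu=\mu_1+\dots+\mu_n .
\]
Let $G_i\subset\mathbb{C}$ be the closed disk with diameter $[\mu_i,L_i]$, read as $\{\operatorname{Re}w\ge\mu_i\}\cup\{\infty\}$ if $L_i=\infty$. This is the SRG of the subdifferentials of $\cF_{\mu_i,L_i}$, the class of $\mu_i$-strongly convex $L_i$-smooth functions \cite{RHY}. Following \cite{YR}, let $\cD_i$ consist of all operators whose SRG lies in $G_i$. Explicitly, $A_i\in\cD_i$ if the difference $(x_i,u_i)$ of any two points of its graph satisfies
\begin{equation}\label{eq:adm}
\dotp{x_i,q_i}\ge \norm{q_i}^2/\ell_i,\qquad\text{where } q_i=u_i-\mu_ix_i .
\end{equation}

\paragraph{Frugal splittings}
A \emph{scheme} is given by real matrices $R,S,U,V$, with $S$ strictly lower triangular, and stepsizes $\alpha_i\ge0$. It maps a state $z\in\cH^d$ to $Tz=z^+$ through
\begin{equation}\label{eq:scheme}
x_i+\alpha_iu_i=(Rz+Su)_i\quad(i=1,\dots,n),\qquad z^+=Uz+Vu,
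\end{equation}
where $u_i\in A_ix_i$. Step $i$ is a \emph{backward} (resolvent) step if $\alpha_i>0$. It is a \emph{forward} step if $\alpha_i=0$, and then we require $L_i<\infty$. The lifting $d$ is arbitrary. We use the product norm on $\cH^d$; a norm given by any other positive definite $d\times d$ matrix reduces to it by a change of variables.

A \emph{configuration} is an arbitrary pair $\omega=(z,u)\in\cH^d\times\cH^n$. By \eqref{eq:adm} and \eqref{eq:scheme}, the vectors $x$, $q$, and $z^+$ are linear functions of $\omega$. We call $\omega$ \emph{admissible} if the inequality in \eqref{eq:adm} holds for all $i$, \emph{scalar} if $\cH=\R$, and \emph{planar} if $\cH=\R^2$. A scheme is a \emph{frugal splitting} if its fixed points solve the problem, in the sense that every configuration satisfies
\begin{equation}\label{eq:enc}
z^+=z\quad\Longrightarrow\quad x_1=\dots=x_n\ \text{ and }\ u_1+\dots+u_n=0 .
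\end{equation}

\paragraph{Stability}
Let $\tau=0$ if there are no forward steps, and $\tau\in(0,1)$ otherwise. Put $\beta_i=0$ for backward steps and $\beta_i=\tau^2/L_i$ for forward steps. We call a splitting \emph{$\tau$-stable} if, on every Hilbert space, $T$ is nonexpansive whenever each $A_i$ is $\beta_i$-cocoercive. Here $0$-cocoercive means monotone.

For resolvent splittings this is the usual nonexpansiveness, which the methods of \cite{Ryu,MT,BCN} have. With forward steps, it says that $T$ would remain nonexpansive if their constants $L_i$ were multiplied by $1/\tau^2$. For example, DYS is $\tau$-stable with $\tau^2=\alpha L/(4-2\lambda)$ throughout the usual range $0<\lambda<2-\alpha L/2$, where $L$ is the constant of $C$.

\paragraph{The SRG symbol}
Replacing each $A_i$ in \eqref{eq:scheme} with a number $w_i\in G_i$ gives the $d\times d$ matrix
\[
\zeta(w)=U+V(I-\Lambda S)^{-1}\Lambda R,\qquad \Lambda=\operatorname{diag}\Big(\frac{w_i}{1+\alpha_iw_i}\Big),
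\]
which we call the \emph{symbol}. It is a polynomial in the entries of $\Lambda$, and for DYS it is the polynomial $\zeta_{\mathrm{DYS}}$ of \cite{LYR,YR}. We compare
\[
\rho=\sup_{\cH}\ \sup_{A_i\in\cD_i}\ \sup_{\substack{z,z'\in\operatorname{dom}T\\ z\ne z'}}\frac{\norm{Tz-Tz'}}{\norm{z-z'}}
\qquad\text{and}\qquad
\rs=\max_{w_i\in G_i}\norm{\zeta(w)},
\]
where $\norm{\zeta(w)}$ is the spectral norm.

\begin{fact}[cf.\ \cite{RTBG}]\label{fact:config}
For any scheme, $\rho$ is the maximum of $\norm{z^+}/\norm z$ over nonzero admissible configurations, and $\rs$ is the maximum over the planar ones. The value of $\rho$ is unchanged if we only allow $A_i=\partial f_i$ with $f_i\in\cF_{\mu_i,L_i}$. Both maxima are continuous in $(\mu_i,L_i)$, including as $L_i\to\mu_i$ and, for backward steps, as $L_i\to\infty$.
\end{fact}

\begin{proof}
With $v_i=x_i+\alpha_iu_i$, condition \eqref{eq:adm} says that
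\begin{equation}\label{eq:ball}
u_i\text{ lies in the ball with diameter }\Big[\frac{\mu_i}{1+\alpha_i\mu_i}v_i,\ \frac{L_i}{1+\alpha_iL_i}v_i\Big].
\end{equation}
So admissible configurations are continuous functions of the parameters, of $z$, and of $n$ points of the unit ball, and $z=0$ forces $\omega=0$. Every configuration fits in dimension $d+n$. This gives attainment and continuity. In $\R^2=\mathbb{C}$, condition \eqref{eq:ball} says $u=\Lambda v$ for some $w_i\in G_i$, which gives the formula for $\rs$.

The difference of two runs of the scheme is admissible. Conversely, suppose $(x_i,u_i)$ satisfies \eqref{eq:adm} and $\ell_i<\infty$. Then
\begin{equation}\label{eq:K}
q_i=K_ix_i\quad\text{for some}\quad K_i=\ell_i(I-\theta_ip_ip_i^\top),\quad \norm{p_i}=1,\quad \theta_i\in[0,1].
\end{equation}
Indeed, $p=x_i-q_i/\ell_i$ satisfies $\dotp{p,x_i}\ge\norm p^2$. Take $p_i=p/\norm p$ and $\theta_i=\norm p^2/\dotp{p,x_i}$, or $\theta_i=0$ if $p=0$. Let $f_i(y)=\frac{\mu_i}2\norm y^2+\frac12\dotp{y,K_iy}$. If $\ell_i=\infty$, let $f_i(y)=\frac{\mu_i}2\norm y^2+\max\{0,\dotp{q_i,y}\}$ instead. In both cases $0\in\partial f_i(0)$ and $u_i\in\partial f_i(x_i)$. Hence every admissible configuration is realized by subdifferentials, with $T0=0$ and $Tz=z^+$.
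\end{proof}

\section{Contraction factors of frugal splittings}

Our main result bounds the tight contraction factor from both sides by the symbol.

\begin{theorem}\label{thm:main}
Every $\tau$-stable frugal splitting satisfies
\[
\frac{1-\tau}{625}\,\big(1-\rs^2\big)\ \le\ 1-\rho^2\ \le\ 1-\rs^2 .
\]
\end{theorem}

In particular, if the symbol is a strict contraction, then so is $T$ for all nonlinear operators in the classes. The number of iterations needed to gain a digit of accuracy is then $O\big(1/((1-\tau)(1-\rs^2))\big)$ with an absolute implied constant.

The next theorem concerns two extensions of DYS, with arbitrary $\alpha,\lambda>0$. \emph{Sequential DYS} \cite{BCLN} acts on $\cH^{k-1}$ by
\begin{align*}
x_1&=J_{\alpha A_1}z_1,\\
x_i&=J_{\frac\alpha2A_i}\big(x_{i-1}+\tfrac12(z_i-z_{i-1}-\alpha C_{i-1}x_{i-1})\big)\qquad(1<i<k),\\
x_k&=J_{\alpha A_k}(2x_{k-1}-z_{k-1}-\alpha C_{k-1}x_{k-1}),\qquad\qquad z_i^+=z_i+\lambda(x_{i+1}-x_i).
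\end{align*}
\emph{Parallel DYS} \cite{DY,Raguet} acts on $\cH^k$ by
\[
x_0=J_{\alpha B}\bar z,\qquad x_i=J_{k\alpha A_i}(2x_0-z_i-\alpha Cx_0),\qquad z_i^+=z_i+\lambda(x_i-x_0),
\]
where a bar denotes the mean of the components. In both methods, each operator has its own class.

\begin{theorem}\label{thm:exact}
We have $\rho=\rs$ for
\begin{itemize}
\item[(a)] every scheme with $n\le4$;
\item[(b)] sequential DYS with any number of operators;
\item[(c)] parallel DYS with any number of operators.
\end{itemize}
\end{theorem}

Part (a) is essentially the theorem of \cite{Troeng}, and we include it to locate the threshold. By the continuity in Fact~\ref{fact:config}, part (c) remains true when $B$ or $C$ is absent. It therefore covers generalized forward-backward splitting and product-space Douglas--Rachford splitting with equal weights.

Finally, the constant in Theorem~\ref{thm:main} cannot be replaced by $1$, and the order $1-\tau$ cannot be improved.

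\begin{theorem}\label{thm:limits}
\leavevmode
\begin{itemize}
\item[(a)] There is an averaged frugal resolvent splitting with $n=5$ such that $\rs<\rho<1$ when $(\mu_i,L_i)=(1/2,2)$ for all $i$.
\item[(b)] There are a frugal splitting with six forward steps and a number $\rho_0<1$ with the following property. For each $\tau\in(1/\sqrt2,1)$, there are classes for which the splitting is $\tau$-stable, $\rs\le\rho_0$, and $1-\rho^2\le8(1-\tau)$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Fact~\ref{fact:config} and stability give $\rs\le\rho\le1$, so only the left inequality needs proof. By continuity we may assume that all $L_i$ are finite, and we may assume $\rs<1$. Write
\[
\kappa=\frac1{1-\rs^2},\qquad \xi=z-z^+,\qquad D=\norm z^2-\norm{z^+}^2=2\dotp{\xi,z}-\norm\xi^2 .
\]
Scalar and planar admissible configurations satisfy
\begin{equation}\label{eq:planar}
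\norm z^2\le\kappa D\qquad\text{and}\qquad D\le4\kappa\norm\xi^2 .
\end{equation}
The first bound is Fact~\ref{fact:config}, and the second follows from the first and $D\le2\norm\xi\norm z$. Our goal is the first bound in every dimension, with a larger constant.

There are three steps. Lemma~\ref{lem:normal} puts $D$ in a form common to all splittings. Lemma~\ref{lem:hyper} bounds $z$ in every dimension, apart from the contribution of a single vector $m\in\cH$. Lemma~\ref{lem:round} moves a configuration into the plane without changing $\norm m$.

Linear identities and quadratic identities or inequalities that hold for all scalar configurations hold in every $\cH$, coordinate by coordinate. We use this without further comment.

\begin{lemma}\label{lem:normal}
We have $\mu>0$, and $\omega\mapsto(\xi,q)$ is a bijection. After rescaling the state by a positive constant, there are a linear function $s$ of $\omega$, linear functions $b_i,\delta_i,m$ of $\xi$, and a quadratic form $Q(\xi)\ge0$ such that
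\begin{gather}
x_i=s+b_i,\qquad \mu s+\sum_iq_i=m,\label{eq:nf1}\\
D=Q+\mu\norm s^2+\sum_i\dotp{x_i+\delta_i,q_i},\qquad \sum_i\ell_i\norm{\delta_i}^2\le4\tau^2Q .\label{eq:nf2}
\end{gather}
\end{lemma}

\begin{proof}
We work with scalar configurations. If $\xi=0$ and $q=0$, then $\omega$ is admissible and $D=0$, so $\omega=0$ by \eqref{eq:planar}. Thus $\omega\mapsto(\xi,q)$ is a bijection of $\R^{d+n}$.

The space $\mathcal N=\{\xi=0\}$ therefore has dimension $n$. By \eqref{eq:enc}, the map $\omega\mapsto(x_1,u)$ sends it injectively into $\R\times\{\sum_iu_i=0\}$, hence onto this space. Let $\omega^\star\in\mathcal N$ have $x_1=1$ and $u=0$. Its state $z^\star$ is nonzero by \eqref{eq:scheme}. Its vector $q=(-\mu_i)_i$ is nonzero too, so $\mu>0$.

Let $c_i=\dotp{x_i,u_i}-\beta_i\norm{u_i}^2$. Stability says that, in every dimension, $D\ge0$ whenever all $c_i\ge0$. Both $D$ and the $c_i$ are linear in the Gram matrix of $\omega$, which ranges over the positive semidefinite cone. Running the scheme at $z^\star$ with $A_i=\varepsilon I$ and small $\varepsilon>0$ gives $x_i\ne0$, hence $c_i>0$ for all $i$. So Slater's condition holds, and there are $\gamma_i\ge0$ such that
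\[
D-\sum_i\gamma_ic_i\ge0\qquad\text{for all configurations.}
\]
On $\mathcal N$ this reads $x_1\sum_i\gamma_iu_i\le\sum_i\gamma_i\beta_iu_i^2$, with $x_1$ arbitrary. Hence $\sum_i\gamma_iu_i=0$ whenever $\sum_iu_i=0$, and all $\gamma_i$ are equal. They are not zero, since
\[
D(\omega+t\omega^\star)=D(\omega)+2t\dotp{\xi,z^\star}
\]
takes negative values. Rescale the state so that $\gamma_i=1$. This does not affect $\rho$ or $\rs$.

Write $D-\sum_ic_i=\norm{M\omega}^2$ with a square matrix $M$, and let $\Theta=\operatorname{diag}(\sqrt{\beta_i})$. On $\mathcal N$ we have $\norm{M\omega}=\norm{\Theta u}$. So there is an isometry $O\colon\R^n\to\R^{d+n}$ with $M\omega=O\Theta u$ on $\mathcal N$. Then $M\omega=O\Theta u+N\xi$ for all $\omega$ and some matrix $N$. Expanding the square and setting $\delta=2\Theta O^\top N\xi$ gives
\[
D=\norm{N\xi}^2+\sum_i(x_i+\delta_i)u_i,\qquad \sum_iL_i\delta_i^2\le4\tau^2\norm{N\xi}^2 .
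\]

Define $s=\mu^{-1}\sum_i\mu_i(x_i+\delta_i/2)$, and define $b_i$ and $m$ by \eqref{eq:nf1}. Both vanish on $\mathcal N$, so they are functions of $\xi$. Substituting $u_i=\mu_ix_i+q_i$ gives the identity in \eqref{eq:nf2} with
\[
Q=\norm{N\xi}^2-\frac14\sum_i\mu_i\delta_i^2+\sum_i\mu_i(b_i+\delta_i/2)^2 .
\]
Finally, $Q\ge(1-\tau^2)\norm{N\xi}^2\ge0$ and $4\tau^2Q\ge\sum_i(L_i-\tau^2\mu_i)\delta_i^2\ge\sum_i\ell_i\delta_i^2$.
\end{proof}

For the rest of this proof we write configurations in the coordinates $(\xi,q)$. Define
\[
E=Q+\mu\norm s^2+\sum_i\dotp{x_i,q_i},\qquad
|\omega|^2=Q+\mu\norm s^2+\sum_i\norm{q_i}^2/\ell_i .
\]
The function $|\cdot|$ is a seminorm. By Cauchy--Schwarz and \eqref{eq:nf2},
\[
|D-E|\le2\tau\sqrt Q\,\Big(\sum_i\norm{q_i}^2/\ell_i\Big)^{1/2}\le\tau|\omega|^2 .
\]
So every admissible configuration satisfies
\begin{equation}\label{eq:DE}
|\omega|^2\le E,\qquad (1-\tau)E\le D\le2E .
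\end{equation}

\begin{lemma}\label{lem:hyper}
There is $z_0\in\R^d$ such that every configuration, in every dimension, satisfies
\[
\norm{z-z_0\otimes m}\le\sqrt{10\kappa}\,|\omega| .
\]
\end{lemma}

\begin{proof}
It suffices to treat scalar configurations. First assume $m=0$. Split $\omega=(\xi,0)+(0,q)$, and let $z=z'+z''$ be the corresponding splitting of the state. The configuration $(\xi,0)$ is admissible and has $s=0$ and $D=Q$. So $\norm{z'}^2\le\kappa Q$ by \eqref{eq:planar}.

The configuration $(0,q)$ has the same $s$ as $\omega$, and $\sum_iq_i=-\mu s$. Put $F^2=\mu s^2+\sum_iq_i^2/\ell_i$. For $\eta\in\R^d$, compute $D(\eta,q)-D(\eta,0)$ once from the definition of $D$ and once from \eqref{eq:nf1}--\eqref{eq:nf2}. The result is
\begin{equation}\label{eq:polar}
2\dotp{\eta,z''}=s\,m(\eta)+\sum_i\big(b_i(\eta)+\delta_i(\eta)\big)q_i .
\end{equation}
We bound the two terms by applying \eqref{eq:planar} to two admissible configurations with residual $\eta$.

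The first is $(\eta,0)$. It gives $m(\eta)^2/\mu\le D(\eta,0)\le4\kappa\norm\eta^2$, so the first term of \eqref{eq:polar} is at most $2\sqrt\kappa\,F\norm\eta$.

For the second, evaluate $b_i,\delta_i,m$ at $\eta$, solve $\mu\tilde s+\frac12\sum_i\ell_i(\tilde s+b_i)=m$, and set $\tilde x_i=\tilde s+b_i$ and $\tilde q_i=\ell_i\tilde x_i/2$. Since $Q(\eta)\ge\frac14\sum_i\ell_i\delta_i^2$,
\[
4\kappa\norm\eta^2\ge D(\eta,\tilde q)\ge\mu\tilde s^2+\frac14\sum_i\ell_i\big((\tilde x_i+\delta_i)^2+\tilde x_i^2\big).
\]
Hence the second term of \eqref{eq:polar} equals
\[
\mu\tilde ss+\sum_i(\tilde x_i+\delta_i)q_i\le F\Big(\mu\tilde s^2+\sum_i\ell_i(\tilde x_i+\delta_i)^2\Big)^{1/2}\le4\sqrt\kappa\,F\norm\eta .
\]
Taking $\eta=z''$ gives $\norm{z''}\le3\sqrt\kappa F$. Therefore $\norm z\le\sqrt\kappa(\sqrt Q+3F)\le\sqrt{10\kappa}\,|\omega|$ when $m=0$.

If $m$ vanishes identically, take $z_0=0$. Otherwise let $\omega_0$ minimize the nonnegative quadratic form $|\cdot|^2$ subject to $m=1$, and let $z_0$ be its state. Then $\omega_0$ is orthogonal to $\{m=0\}$ with respect to this form, so $|\omega-m\omega_0|\le|\omega|$. Apply the previous case to $\omega-m\omega_0$.
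\end{proof}

The last step needs an estimate on random projections. For nonzero vectors $p,p'$, write $\sigma(p,p')$ for the sine of the angle between them.

\begin{fact}\label{fact:gauss}
Let $e_1,e_2$ be orthonormal vectors in a Euclidean space. Let $g_1,g_2$ be independent centered Gaussian vectors in $\{e_1,e_2\}^\perp$ with covariance $\frac12I$, and put
\[
\Gamma y=\big(\dotp{e_1+g_1,y},\ \dotp{e_2+g_2,y}\big)\in\R^2 .
\]
Then $\Ex\norm{\Gamma y}^2=\norm y^2$ for all $y$. For unit vectors $p,p'$, the vectors $\Gamma p,\Gamma p'$ are almost surely nonzero, and
\[
\Ex\min\Big\{\tfrac12\sigma(\Gamma p,\Gamma p')^2,\ \sigma(p,p')^2\Big\}\ge\frac4{9\pi^2}\,\sigma(p,p')^2 .
\]
\end{fact}

\begin{proof}
Only the last claim needs proof. Every real Gaussian variable $Z$, centered or not, satisfies
\begin{equation}\label{eq:L1}
\Ex|Z|\ge\sqrt{2/\pi}\,(\Ex Z^2)^{1/2}.
\end{equation}
To see this, let $g,g'$ be independent standard normal variables and $\phi(a)=\Ex|a+g|$. On $a\ge0$, the derivative $\phi'(a)=\mathbf P(|g|\le a)$ is concave and vanishes at $0$, so $\phi$ is a concave function of $a^2$. Jensen's inequality gives $\phi(a)\ge\Ex|ag'+g|=\sqrt{2/\pi}\sqrt{a^2+1}$, and \eqref{eq:L1} follows by scaling.

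Assume $\sigma=\sigma(p,p')>0$. Put $X=|\det(\Gamma p,\Gamma p')|$ and $Y=\norm{\Gamma p}\norm{\Gamma p'}$, so that $\sigma(\Gamma p,\Gamma p')=X/Y$. Complete $e_1,e_2$ to an orthonormal basis. The skew matrix $M=pp'^\top-p'p^\top$ satisfies $\sum_{j<k}M_{jk}^2=\sigma^2$, and $X=|\dotp{e_1+g_1,y}|$ with $y=M(e_2+g_2)$. Hence
\[
\Ex X^2=\tfrac12(\sigma^2+M_{12}^2)=\vartheta\sigma^2\qquad\text{with }\vartheta\ge\tfrac12 .
\]
Apply \eqref{eq:L1} conditionally on $g_2$, then Jensen's inequality for the Euclidean norm, and then \eqref{eq:L1} to each $y_k$:
\begin{align*}
\Ex X&\ge\sqrt{\tfrac2\pi}\,\Ex\Big(y_1^2+\tfrac12\sum_{k\ge3}y_k^2\Big)^{1/2}\\
&\ge\sqrt{\tfrac2\pi}\Big((\Ex|y_1|)^2+\tfrac12\sum_{k\ge3}(\Ex|y_k|)^2\Big)^{1/2}
\ge\tfrac2\pi(\Ex X^2)^{1/2}.
\end{align*}
With $a=p_1^2+p_2^2$, we have $\Ex\norm{\Gamma p}^4=a^2+4a(1-a)+2(1-a)^2\le2$, and likewise for $p'$. So $\Ex Y^2\le2$. By Cauchy--Schwarz, the expectation in the statement is at least
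\[
\Ex\frac{X^2}{2Y^2+X^2/\sigma^2}\ge\frac{(\Ex X)^2}{4+\vartheta}\ge\frac4{\pi^2}\,\frac{\vartheta}{4+\vartheta}\,\sigma^2\ge\frac4{9\pi^2}\,\sigma^2. \qedhere
\]
\end{proof}

Projecting a configuration by $\Gamma$ would destroy admissibility. Instead, we project the residual and the operators, and solve \eqref{eq:nf1} again in the plane.

\begin{lemma}\label{lem:round}
For every admissible configuration $\omega$ there is a planar admissible configuration $\tilde\omega$ with
\[
\norm{m(\tilde\omega)}=\norm{m(\omega)},\qquad E(\tilde\omega)\le\frac{9\pi^2}4E(\omega).
\]
\end{lemma}

\begin{proof}
We may assume $2\le\dim\cH<\infty$ and $\norm m=1$. Take $K_i$, $\theta_i$, $p_i$ from \eqref{eq:K}, and set
\[
H=\mu I+\sum_iK_i,\qquad \Phi(t)=\mu\norm t^2+\sum_i\dotp{t+b_i,K_i(t+b_i)} .
\]
The minimizer of $\Phi$ is $t_0=-H^{-1}\sum_iK_ib_i$, and \eqref{eq:nf1} says $s=t_0+H^{-1}m$. Since $E=Q+\Phi(s)$,
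\begin{equation}\label{eq:split}
E=Q(\xi)+\min\Phi+\dotp{m,H^{-1}m}.
\end{equation}
Conversely, take any $\xi$ and any symmetric $K_i$ with $0\preceq K_i\preceq\ell_iI$. Then $s=t_0+H^{-1}m$ and $q_i=K_i(s+b_i)$ define an admissible configuration, and it satisfies \eqref{eq:split}.

\emph{Choice of the plane.} Put $a_i=\ell_i\theta_i$, $\Omega=\mu+\sum_i\ell_i$, and $a_0=\Omega-\sum_ia_i>0$, where sums run over $1,\dots,n$. Then $H=\Omega I-\sum_ia_ip_ip_i^\top$. Define
\begin{equation}\label{eq:Delta}
\Delta=a_0\Omega+\sum_{i<j}a_ia_j\,\sigma(p_i,p_j)^2 .
\end{equation}
In dimension two, $\Delta=\det H$ by the Cauchy--Binet formula. In any dimension, the least eigenvalue $h$ of $H$ satisfies $h\le\Omega$ and
\[
h\le\dotp{p_j,Hp_j}=a_0+\sum_ia_i\,\sigma(p_i,p_j)^2 .
\]
Adding these bounds with weights $a_0$ and $a_j$ gives $h\Omega\le2\Delta$.

Let $\cP$ be a plane containing $m$ and an eigenvector for $h$, with orthonormal basis $e_1=m$, $e_2$. The compression $H_\cP$ of $H$ to $\cP$ has determinant at most $h\Omega$. Since $\dotp{m,H^{-1}m}=\max_t\{2\dotp{m,t}-\dotp{t,Ht}\}$, restricting $t$ to $\cP$ yields
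\begin{equation}\label{eq:H22}
\dotp{m,H^{-1}m}\ge\frac{H_{22}}{\det H_\cP}\ge\frac{H_{22}}{2\Delta},\qquad\text{where } H_{22}=\dotp{e_2,He_2}.
\end{equation}

\emph{The planar configuration.} Let $\Gamma$ be as in Fact~\ref{fact:gauss}, and let $\tilde\omega$ be the planar admissible configuration defined by
\[
\tilde\xi=\Gamma\xi,\qquad \tilde K_i=\ell_i(I-\theta_i\tilde p_i\tilde p_i^\top),\qquad \tilde p_i=\Gamma p_i/\norm{\Gamma p_i}.
\]
Here $\Gamma$ acts on each component of $\xi$. We mark the quantities belonging to $\tilde\omega$ with a tilde. Then $\tilde b_i=\Gamma b_i$ and $\tilde m=\Gamma e_1=(1,0)$, so \eqref{eq:split} becomes
\[
\tilde E=Q(\Gamma\xi)+\min\tilde\Phi+\tilde H_{22}/\tilde\Delta .
\]
We have $\dotp{y,K_iy}=(\ell_i-a_i)\norm y^2+a_i\min_{c\in\R}\norm{y-cp_i}^2$, and similarly for $\tilde K_i$. It follows that $\Ex\dotp{\Gamma y,\tilde K_i\Gamma y}\le\dotp{y,K_iy}$ for every $y$. Therefore
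\[
\Ex Q(\Gamma\xi)=Q(\xi),\qquad \Ex\min\tilde\Phi\le\Ex\tilde\Phi(\Gamma t_0)\le\min\Phi,\qquad \Ex\tilde H_{22}\le H_{22}.
\]

\emph{Selection of an outcome.} Introduce the weight $W=\min\{\tilde\Delta/(2\Delta),1\}>0$. The preceding bounds and \eqref{eq:H22} give
\[
\Ex[W\tilde E]\le Q(\xi)+\min\Phi+\frac{H_{22}}{2\Delta}\le E .
\]
On the other hand, comparing $\tilde\Delta/2$ with $\Delta$ term by term in \eqref{eq:Delta} and using Fact~\ref{fact:gauss},
\[
\Delta\,\Ex W\ge\frac{a_0\Omega}2+\sum_{i<j}a_ia_j\,\Ex\min\Big\{\tfrac12\sigma(\tilde p_i,\tilde p_j)^2,\ \sigma(p_i,p_j)^2\Big\}\ge\frac4{9\pi^2}\,\Delta .
\]
So some outcome has $\tilde E\le E/\Ex W\le9\pi^2E/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\omega$ be admissible and take $\tilde\omega$ from Lemma~\ref{lem:round}. Applying Lemma~\ref{lem:hyper}, \eqref{eq:planar}, and \eqref{eq:DE} to $\tilde\omega$ gives
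\[
\norm{z_0}\norm m\le\norm{\tilde z}+\sqrt{10\kappa\tilde E}\le(\sqrt2+\sqrt{10})\sqrt{\kappa\tilde E}\le\frac{3\pi}2(\sqrt2+\sqrt{10})\sqrt{\kappa E}.
\]
Applying Lemma~\ref{lem:hyper} to $\omega$ then gives
\[
\norm z\le\Big(\sqrt{10}+\frac{3\pi}2(\sqrt2+\sqrt{10})\Big)\sqrt{\kappa E}\le25\sqrt{\kappa E}.
\]
By \eqref{eq:DE}, $D\ge(1-\tau)\norm z^2/(625\kappa)$. Fact~\ref{fact:config} completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:exact} and \ref{thm:limits}}

Throughout this section $2\le\dim\cH<\infty$, and a plane is a two-dimensional subspace. The following operation plays the role of the arc and chord properties of \cite{RHY}.

\begin{fact}\label{fact:fold}
Let $\cP$ be a plane, $a,c\in\cP$, and $y\in\cH$. There is an orthogonal map $O$ with $Oa=a$, $Oy\in\cP$, and $\dotp{Oy,c}\ge\dotp{y,c}$. In particular, $\norm{Oy-c}\le\norm{y-c}$.
\end{fact}

\begin{proof}
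Keep the component of $y$ along $a$. Turn the remaining component to the direction of the component of $c$ orthogonal to $a$, or to any direction in $\cP\cap a^\perp$ if the latter vanishes.
\end{proof}

We call this \emph{folding $y$ about $a$ toward $c$}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) The Gram matrices of admissible configurations with $\norm z=1$ form a compact convex set, cut out of the positive semidefinite cone by $n+1$ linear constraints. The linear function $\norm{z^+}^2$ is maximized at an extreme point. The rank $r$ of an extreme point satisfies $r(r+1)/2\le n+1$ \cite{Barvinok,Pataki}. For $n\le4$ this gives $r\le2$, so the maximum is attained in a plane.

\medskip
(b) Take an admissible configuration, and let $u_i$ and $c_i$ denote the outputs of $A_i$ and $C_i$. Put
\[
y_i=z_i-2x_i,\qquad y_i'=y_i+\alpha c_i,\qquad a_i=y_i+(2-\lambda)x_i .
\]
Configurations correspond bijectively to lists $x_1,y_1,y_1',x_2,y_2,y_2',\dots,x_k$, and
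\[
\alpha u_1=y_1+x_1,\qquad \alpha u_i=y_i-y_{i-1}'\ \ (1<i<k),\qquad \alpha u_k=-y_{k-1}'-x_k,
\]
while $z_i^+=a_i+\lambda x_{i+1}$. Let $\cP$ contain $x_1$ and $y_1$. We fold the other entries into $\cP$ in order, each time applying the same orthogonal map to all later entries.
\begin{itemize}
\item The constraint of $C_i$ confines $y_i'$ to a ball centered in $y_i+\R x_i\subset\cP$. Fold $y_i'$ about $a_i$ toward the center. This constraint remains valid, and $\norm{z_i^+}$ is unchanged.
\item Fold $x_{i+1}$ about $y_i'$ toward $a_i$. The constraint of $A_{i+1}$ is unaffected, and $\norm{z_i^+}$ does not decrease.
\item Fold $y_{i+1}$ about $x_{i+1}$ toward $y_i'$. This preserves $\dotp{x_{i+1},u_{i+1}}$ and does not increase $\norm{u_{i+1}}$, so the constraint of $A_{i+1}$ remains valid.
\end{itemize}
In each step, every other constraint and every other norm $\norm{z_j}$ or $\norm{z_j^+}$ involves vectors that are either all left in place or all transformed by the same orthogonal map. We end with a planar admissible configuration having the same $\norm z$ and no smaller $\norm{z^+}$.

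\medskip
(c) By (a), assume $k\ge2$. Let $0\le r<\rho$, and take an admissible configuration with $\Psi=\norm{z^+}^2-r^2\norm z^2>0$. It suffices to find a planar one with $\Psi>0$. Let $c$ be the output of $C$, and put
\[
e=(2-\lambda)x_0-\alpha c,\qquad v_i=e+\lambda x_0-z_i,\qquad a=\bar z-\lambda x_0=e-\bar v .
\]
Then $v_i$ is the input of the $i$th resolvent, and $z_i^+=e-v_i+\lambda x_i$. By \eqref{eq:ball}, $x_i$ ranges over a ball whose center is a fixed multiple of $v_i$ and whose radius is a fixed multiple of $\norm{v_i}$. We always choose $x_i$ to maximize $\norm{z_i^+}$, which can be done within any plane containing $e$ and $v_i$. There are then constants $\gamma_i\in\R$ and $\varrho_i>0$ such that
\[
\Psi=\sum_i\Big[\big(\norm{e-\gamma_iv_i}+\varrho_i\norm{v_i}\big)^2-r^2\norm{v_i}^2\Big]+r^2k\big(\norm{\bar v}^2-\norm{\bar z}^2\big).
\]
A small admissible perturbation makes $\bar z$, then $x_0$, and then $e$ nonzero. A further perturbation of the $z_i$ with $\bar z$ fixed ensures $v_i\ne0$ and $\norm e^2\ne2\gamma_i\dotp{e,v_i}$ for all $i$.

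Let $\cP$ contain $\bar z$ and $x_0$. The constraint of $C$ confines $e$ to a ball centered in $\R x_0$. Fold $e$ about $a$ toward the center, and apply the same map to every $v_i$. This preserves $\bar z$, admissibility, and $\Psi$, and now $e,\bar v\in\cP$.

Put $\sigma_i=\norm{e-\gamma_iv_i}/\norm{v_i}$, so that $\sigma_i\ne|\gamma_i|$. The set
\[
\{v:\norm{e-\gamma_iv}=\sigma_i\norm v\}=\{v:(\sigma_i^2-\gamma_i^2)\norm v^2=\norm e^2-2\gamma_i\dotp{e,v}\}
\]
is a sphere, possibly a point, with center $o_i\in\R e$. On it, $\norm v^2$ is an affine function of $\dotp{e,v}$. Let each $v_i=o_i+y_i$ move on its sphere, with $\bar v$ fixed. The lengths $\norm{y_i}$ and the sum $y=\sum_iy_i\in\cP$ are then fixed, and
\[
\Psi=\text{const}+\sum_it_i\dotp{e,y_i}
\]
for some real $t_i$. Choose a maximizer, and ignore the indices with $y_i=0$.

If $e$ and all $y_i$ lie in one plane, we are done: either that plane is $\cP$, or $y\in\R e$ and we can rotate it about $e$ onto $\cP$. This covers the case where all $y_i$ are parallel. Otherwise the constraint $\sum_iy_i=y$ is regular on the product of spheres, so there is a Lagrange multiplier $\eta$ with $t_ie+\eta\in\R y_i$ for all $i$. If $\eta\notin\R e$, all $y_i$ lie in the span of $e$ and $\eta$, and we are done again.

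It remains to treat $\eta=-te$. Then $y_i\in\R e$ whenever $t_i\ne t$. The other $y_i$ enter $\Psi$ only through their sum, which lies in $\cP$. Laying flat the triangles formed by their consecutive partial sums replaces them with vectors in $\cP$ that have the same lengths and the same sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(a) For a positive definite $5\times5$ matrix $P$ and $\gamma>0$, consider the preconditioned product-space Douglas--Rachford method
\[
x_i=J_{A_i}y_i,\qquad u_i=y_i-x_i,\qquad r_i=x_i-\bar x+\bar u,\qquad y^+=y-\gamma P^{-1}r,
\]
with state $z=P^{1/2}y$. It satisfies \eqref{eq:enc}, and
\[
\norm z^2-\norm{z^+}^2=2\gamma\dotp{y,r}-\gamma^2\dotp{r,P^{-1}r},\qquad \dotp{y,r}=\norm r^2+\sum_i\dotp{x_i,u_i}.
\]
So it is averaged for all monotone $A_i$ when $\gamma$ is small. Since $\norm r\le\norm y$, the quantities $(1-\rho^2)/\gamma$ and $(1-\rs^2)/\gamma$ converge as $\gamma\to0$ to the minima of $2\dotp{y,r}/\dotp{y,Py}$ over all admissible configurations and over the planar ones, respectively. We choose $P$ so that these minima differ.

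For the given classes, admissibility means $x_i=y_i/2+\nu_i/6$ with $\norm{\nu_i}\le\norm{y_i}$. Hence, for fixed $y$,
\[
\min 2\dotp{y,r}=\norm y^2-\frac13\sum_i\norm{y_i}\norm{y_i-2\bar y}.
\]
Let $\mathcal R$ be the space of all
\[
y=(g_1+g_3,\ g_2+g_3,\ g_1,\ g_2,\ 3g_3-2g_1-2g_2),\qquad g_1,g_2,g_3\in\cH,
\]
and let $t=(1,1,\sqrt5,\sqrt5,3/\sqrt{17})$. Define $P$ by
\[
\dotp{y,Py}=\norm y^2-\frac16\sum_i\Big(t_i\norm{y_i}^2+t_i^{-1}\norm{y_i-2\bar y}^2\Big)-\frac13\operatorname{dist}(y,\mathcal R)^2 .
\]
It is positive definite, because $\sum_i\norm{y_i-2\bar y}^2=\norm y^2$ and $(\sqrt5+\sqrt{17}/3)/6+1/3<1$.

We have $2\dotp{y,r}\ge\dotp{y,Py}$, and equality can be attained exactly when $y\in\mathcal R$ and $\norm{y_i-2\bar y}=t_i\norm{y_i}$ for all $i$. On $\mathcal R$ we have $\bar y=g_3$. The first two equations say $g_1,g_2\perp g_3$. The next two then say $\norm{g_1}=\norm{g_2}=\norm{g_3}$, and the last then says $g_1\perp g_2$. There is a nonzero solution in $\R^3$ and none in $\R^2$. So the general minimum is $1$, and by compactness the planar minimum is larger.

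\medskip
(b) Let $\mathcal R$ now be the space of all
\[
y=(y_0,\dots,y_6)=(h,\dots,h)+\Big(g_1,\,-g_1,\,g_2,\,g_3,\,\tfrac{g_1+g_2}{\sqrt2},\,\tfrac{g_1+g_3}{\sqrt2},\,\tfrac{g_2+g_3}{\sqrt2}\Big).
\]
The state $z\in\cH^4$ consists of orthonormal coordinates of $y$. The splitting is
\[
u_j=A_jy_j\quad(1\le j\le6),\qquad y_0^+=\dots=y_6^+=\frac17\Big(y_0+\sum_{j=1}^6(y_j-u_j)\Big).
\]
It satisfies \eqref{eq:enc}. For differences of two runs with $\frac12$-cocoercive operators,
\begin{equation}\label{eq:two}
\norm{y^+}^2\le\norm{y_0}^2+\sum_{j=1}^6\norm{y_j-u_j}^2\le\norm y^2 .
\end{equation}
So it is $\tau$-stable for the classes with $L_j=2\tau^2$, $\mu_1=1$, and $\mu_2=\dots=\mu_6=0$.

These classes grow with $\tau$. Let $\rho_0$ be the value of $\rs$ at $\tau=1$. Equality in \eqref{eq:two} forces $y_j-u_j=y_0$ and $\norm{y_j}=\norm{y_0}$ for all $j\ge1$. As $y_1-u_1$ lies in the ball with diameter $[-y_1,0]$, this gives $y_1=-y_0$, so $h=0$. Equality of the norms then makes $g_1,g_2,g_3$ orthogonal and of equal length. In a plane this forces $y=0$, so $\rho_0<1$.

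In $\R^3$, take $h=0$, orthonormal $g_1,g_2,g_3$, and $u_j=\tau^2(y_j-y_0)$. This configuration is admissible, all $y_j$ are unit vectors, and $y_0^+=\tau^2y_0+(1-\tau^2)\bar y$. Hence $\rho\ge2\tau^2-1$, and $1-\rho^2\le4(1-\tau^2)\le8(1-\tau)$.
\end{proof}

\subsection{Comparison with previous results}

\paragraph{Comparison with Lee, Yi, and Ryu \cite{LYR} and Yi and Ryu \cite{YR}}
The identity $\rho=\rs$ for DYS, on which the rates of \cite{YR} rest, is a special case of each part of Theorem~\ref{thm:exact}. Parts (b) and (c) extend it to any number of operators. Theorem~\ref{thm:main} extends it, up to a constant, to methods of arbitrary structure, including those of \cite{MT,BCN}. For DYS itself, \cite{LYR} covers more operator classes than we do, namely classes with an arc property whose SRG need not be a disk.

\paragraph{Comparison with semidefinite programming \cite{RTBG,MSJI}}
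For one numerical instance, the program of \cite{RTBG} computes $\rho$ exactly, and we do not claim that maximizing the symbol is faster. The symbol is useful when the parameters or $n$ remain symbolic. In the language of that program, Theorem~\ref{thm:main} says that restricting the Gram matrix to rank two changes $1-\rho^2$ by a bounded factor. The general rank bound \cite{Barvinok,Pataki} guarantees a worst case only in dimension about $\sqrt{2n}$.

\paragraph{Comparison with structured singular values \cite{Troeng,Treil}}
The known counterexamples concern general interconnections. Theorem~\ref{thm:limits}(a) shows that a gap occurs even among averaged splittings, at the smallest size that \cite{Troeng} permits.

For general interconnections, Theorem~\ref{thm:main} fails with any constant, even if they are nonexpansive and use only resolvents. In the proof of Theorem~\ref{thm:limits}(b), replace $y_j-u_j$ with $(2J_{A_j}-I)y_j$, keep the $\mu_j$, and take $L_j=\infty$. These vectors range over the same balls as $y_j-u_j$ does at $\tau=1$. The new scheme is nonexpansive for all monotone operators, yet $\rs=\rho_0<1=\rho$. Thus the fixed-point property \eqref{eq:enc} is essential.

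\section{Discussion and conclusion}

The reduction of DYS to a complex polynomial reflects a property of all stable frugal splittings. Once the residual $\xi$ is fixed, \eqref{eq:nf1} shows that the operators interact only through one common point $s$ and one sum, however the method orders and reuses its evaluations. This is why the number of operators does not enter the constant. The proof also shows where complex numbers are used. Lemma~\ref{lem:hyper} needs the symbol only at the two real points $w_i=\mu_i$ and $w_i=(\mu_i+L_i)/2$, and the rest of the SRG serves to control the single vector $m$.

Several questions remain. We did not optimize the constant $625$, and Theorem~\ref{thm:limits}(a) shows only that the best constant exceeds $1$. We do not know whether $\rho=\rs$ for the Malitsky--Tam method with $n\ge5$, or whether Theorem~\ref{thm:main} extends to classes such as strongly monotone Lipschitz operators, whose SRG is not a disk. Finally, as in \cite{LYR,YR}, our results concern the one-step contraction factor in a fixed norm, and the asymptotic rate of a method can be better than this factor.

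\begin{thebibliography}{99}
\small

\bibitem{ACGN} A.~{\AA}kerman, E.~Chenchene, P.~Giselsson, E.~Naldi, Splitting the forward-backward algorithm: a full characterization, preprint, 2025.

\bibitem{Barvinok} A.~I.~Barvinok, Problems of distance geometry and convex properties of quadratic maps, Discrete Comput. Geom. 13 (1995).

\bibitem{BCLN} K.~Bredies, E.~Chenchene, D.~A.~Lorenz, E.~Naldi, Degenerate preconditioned proximal point algorithms, SIAM J. Optim. 32 (2022).

\bibitem{BCN} K.~Bredies, E.~Chenchene, E.~Naldi, Graph and distributed extensions of the Douglas--Rachford method, SIAM J. Optim. 34 (2024).

\bibitem{BRT} L.~Brice\~no-Arias, F.~Rold\'an, A.~Taylor, Douglas--Rachford algorithm with relaxed resolvents, arXiv:2611.21377.

\bibitem{BOV} J.~Bri\"et, F.~M.~de~Oliveira~Filho, F.~Vallentin, Grothendieck inequalities for semidefinite programs with rank constraint, Theory Comput. 10 (2014).

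\bibitem{DY} D.~Davis, W.~Yin, A three-operator splitting scheme and its optimization applications, Set-Valued Var. Anal. 25 (2017).

\bibitem{Doyle} J.~Doyle, Analysis of feedback systems with structured uncertainties, IEE Proc. D 129 (1982).

\bibitem{Haagerup} U.~Haagerup, A new upper bound for the complex Grothendieck constant, Israel J. Math. 60 (1987).

\bibitem{LYR} J.~Lee, S.~Yi, E.~K.~Ryu, Convergence analyses of Davis--Yin splitting via scaled relative graphs, SIAM J. Optim. (2025), arXiv:2207.04015.

\bibitem{MT} Y.~Malitsky, M.~K.~Tam, Resolvent splitting for sums of monotone operators with minimal lifting, Math. Program. 201 (2023).

\bibitem{MSJI} J.~Miller, C.~Scherer, F.~Jakob, A.~Iannelli, Structure, analysis, and synthesis of first-order algorithms, arXiv:2603.24795.

\bibitem{MBG} M.~Morin, S.~Banert, P.~Giselsson, Frugal splitting operators: representation, minimal lifting, and convergence, SIAM J. Optim. 34 (2024).

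\bibitem{Pataki} G.~Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998).

\bibitem{Raguet} H.~Raguet, A note on the forward-Douglas--Rachford splitting for monotone inclusion and convex optimization, Optim. Lett. 13 (2019).

\bibitem{RFP} H.~Raguet, J.~Fadili, G.~Peyr\'e, A generalized forward-backward splitting, SIAM J. Imaging Sci. 6 (2013).

\bibitem{Ryu} E.~K.~Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Math. Program. 182 (2020).

\bibitem{RHY} E.~K.~Ryu, R.~Hannah, W.~Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, Math. Program. 194 (2022).

\bibitem{RTBG} E.~K.~Ryu, A.~B.~Taylor, C.~Bergeling, P.~Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (2020).

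\bibitem{Treil} S.~Treil, The gap between complex structured singular value $\mu$ and its upper bound is infinite, preprint, 2000.

\bibitem{Troeng} O.~Troeng, Five-full-block structured singular values of real matrices equal their upper bounds, arXiv:2007.05222.

\bibitem{YR} S.~Yi, E.~K.~Ryu, Convergence analyses of Davis--Yin splitting via scaled relative graphs II: convex optimization problems, arXiv:2211.15604.

\end{thebibliography}

\end{document}
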